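\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\hw}{\hat{\mathbf{w}}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bmid}{\mathbf{m}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\loss}{\mathrm{Loss}}
\newcommand{\maxent}{\textnormal{\textsc{SeqMaxEnt}}}

\title{Regret Bounds for Selectivity Estimation via Elementary Identities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
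Shen, Panigrahi, and Roy recently cast selectivity estimation as an online learning problem. Their main algorithmic theorem says that, on a static database with support size $k$, predicting with the consistent histogram of maximum entropy incurs total squared loss at most $2\ln k$. Their proof rests on Pinsker's inequality and the Pythagorean theorem for KL divergence. In this work, we prove the theorem without either tool, and with a better constant, by comparing the current estimate with a single midpoint. We also give short proofs of the two lower bounds that they highlight. For absolute loss on static databases, the shorter proof improves $\Omega(\sqrt{k/\log k})$ to $\Omega(\sqrt k)$, and we show that this order is optimal.
\end{abstract}

\section{Introduction}

A query optimizer ranks execution plans using estimates of the fraction of the data that each predicate selects. Executing a query reveals the true fraction, so it is natural to learn these estimates from feedback. Shen, Panigrahi, and Roy~\cite{SPR} analyzed this process with no distributional assumptions on the data or the workload.

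They single out three results. The first, which we take as their main theorem, is a logarithmic regret bound for the Sequential Maximum Entropy algorithm (\maxent). The other two are lower bounds, one for static databases and one for dynamic databases. The three proofs draw on information geometry, concentration of measure, and Bayesian inference, respectively.

In this work, we prove all three results at full strength by short, direct calculations. The proofs are independent of one another, and none invokes a lemma from~\cite{SPR} or from the other papers that we cite.

\subsection{Database and Query Models}

We use the model of~\cite{SPR}. A database with support size $k\ge2$ is a histogram of relative frequencies, that is, a point of
\[
\Delta_k=\Big\{\w\in\mathbb{R}_{\ge0}^k:\ \sum_i w_i=1\Big\}.
\]
A \emph{linear query} is a vector $\bv\in[0,1]^k$, and its \emph{selectivity} on $\w$ is $\ip{\bv}{\w}$. It is a \emph{subset query} if $\bv\in\{0,1\}^k$, and a \emph{point query} if $\bv$ is a standard basis vector.

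\subsection{Loss Functions and Regret}

In round $t=1,\dots,T$, the learner sees a query $\bv_t$ and predicts $\hat\sigma_t\in[0,1]$. It is then told $\sigma_t=\ip{\bv_t}{\w_t}$, while the database $\w_t\in\Delta_k$ stays hidden. Its penalty $\loss(\sigma_t,\hat\sigma_t)$ is either the \emph{squared loss} $(\sigma_t-\hat\sigma_t)^2$ or the \emph{absolute loss} $|\sigma_t-\hat\sigma_t|$, and
\[
\regret_T=\sum_{t=1}^T\loss(\sigma_t,\hat\sigma_t)
-\min_{\w\in\Delta_k}\sum_{t=1}^T\loss(\sigma_t,\ip{\bv_t}{\w}).
\]

\subsection{Static vs.\ Dynamic Databases}

A \emph{dynamic} database may take any value in any round. A \emph{static} database equals one vector $\w^*$ throughout. In the static case the minimum above is zero, so the regret is just the learner's total loss.

\subsection{Overview of Results}

Table~\ref{tab:results} compares our bounds with those of~\cite{SPR}. Its first three rows are the results highlighted there. The last row is a supplement, which shows that the second row has the right order.

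\begin{table}[ht]
\centering\small
\caption{Regret bounds in~\cite{SPR} and in this paper. The second row assumes $T\ge k/2$. In the last row, \cite{SPR} uses \maxent, whereas our algorithm takes exponential time.}
\label{tab:results}
\medskip
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|c|c|}
\hline
\textbf{Database}&\textbf{Loss}&\textbf{Queries}&\textbf{Bound in~\cite{SPR}}&\textbf{This Paper}\\
\hline
Static&Squared&Linear&$\le2\ln k$ (Thm.~2.1)&$\le\ln k$ (Thm.~\ref{thm:main})\\
\hline
Static&Absolute&Subset&$\Omega(\sqrt{k/\log k})$ (Thm.~2.4)&$\ge\sqrt k/4$ (Thm.~\ref{thm:abs-lower})\\
\hline
Dynamic&Squared&Point&$\Omega(\log T)$ (Thm.~3.1)&$\Omega(\log T)$ (Thm.~\ref{thm:dynamic})\\
\hline\hline
Static&Absolute&Linear&$O(\sqrt{k\log k})$ (Cor.~2.9)&$O(\sqrt k)$ (Thm.~\ref{thm:abs-upper})\\
\hline
\end{tabular}
\end{table}

\subsection{Overview of Techniques}

\begin{enumerate}
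\item \textbf{A midpoint for the \maxent\ bound (Theorem~\ref{thm:main}).}
The proof in~\cite{SPR} bounds each loss by a KL divergence, using H\"older's and Pinsker's inequalities. It then recasts the algorithm as a KL projection and applies the Pythagorean theorem to obtain a telescoping sum. We keep the telescoping sum and reach it directly. The midpoint of the old and new estimates was feasible when the old estimate was chosen, so its entropy is no larger than that of the old estimate. Written out in coordinates, this says that the entropy falls by at least the squared loss.

\item \textbf{Squared weights for the static lower bound (Theorem~\ref{thm:abs-lower}).}
As in~\cite{SPR}, we hide independent signs along the rows of a Hadamard matrix. There, the resulting weights can be negative. Controlling that event requires Hoeffding's inequality, a union bound, a tuned perturbation size, and a fallback database. We define every weight as a square, so the event never occurs and all of these steps disappear.

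\item \textbf{An urn for the dynamic lower bound (Theorem~\ref{thm:dynamic}).}
We generate the hard distribution of~\cite{SPR} with P\'olya's urn. The losses of both the learner and the comparator are controlled by the product of the two ball counts, whose mean satisfies a one-line recurrence. This replaces the Beta posterior, the Beta integral, and the summation of posterior variances.
\end{enumerate}

\noindent\textbf{Summary of Contributions.}
We give (i) a proof of the \maxent\ theorem from one inequality in one variable and the convexity of the square; (ii) elementary proofs of the two lower bounds; and (iii) the tight order $\Theta(\sqrt k)$ for static databases under absolute loss. Several ingredients are classical, and Section~\ref{sec:related} gives their sources.

\section{Static Databases}

Section~\ref{sec:main} proves the main theorem. Sections~\ref{sec:abs-lower} and~\ref{sec:abs-upper} treat absolute loss.

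\subsection{Upper Bound under Squared Loss: A Midpoint Argument}
\label{sec:main}

Let $H(\w)=-\sum_iw_i\ln w_i$, with $0\ln0=0$. In round $t$, the \maxent\ algorithm of~\cite{SPR} computes
\[
\mathcal C_t=\{\w\in\Delta_k:\ip{\bv_s}{\w}=\sigma_s\text{ for all }s<t\},
\qquad
\hw_t=\arg\max_{\w\in\mathcal C_t}H(\w),
\]
and predicts $\hat\sigma_t=\ip{\bv_t}{\hw_t}$. The sets $\mathcal C_t$ are nested, compact, and convex, and all of them contain $\w^*$.

\begin{theorem}\label{thm:main}
For every static database and every sequence of linear queries, \maxent\ has $\regret_T\le\ln k$ under squared loss.
\end{theorem}

The proof uses the inequality
\begin{equation}\label{eq:psi}
\psi(x):=(1+x)\ln(1+x)+(1-x)\ln(1-x)\ \ge\ x^2\qquad(-1\le x\le1).
\end{equation}
It holds because $\psi$ is continuous, $\psi(0)=\psi'(0)=0$, and $\psi''(x)=2/(1-x^2)\ge2$ for $|x|<1$. We begin with a single round.

\begin{lemma}\label{lem:midpoint}
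Let $\bp$ maximize $H$ over a convex set $\mathcal C\subseteq\Delta_k$. For all $\bq\in\mathcal C$ and $\bv\in[0,1]^k$,
\[
\ip{\bv}{\bq-\bp}^2\le H(\bp)-H(\bq).
\]
\end{lemma}

\begin{proof}
Let $\bmid=(\bp+\bq)/2$, and write $p_i=m_i(1-x_i)$ and $q_i=m_i(1+x_i)$ with $x_i\in[-1,1]$. Since $\sum_im_ix_i=0$,
\begin{equation}\label{eq:chain}
\ip{\bv}{\bq-\bp}^2
=\Big(\sum_im_ix_i(2v_i-1)\Big)^2
\le\sum_im_ix_i^2
\le\sum_im_i\psi(x_i)
=2H(\bmid)-H(\bp)-H(\bq).
\end{equation}
The first inequality uses the convexity of the square and $|2v_i-1|\le1$, and the second is~\eqref{eq:psi}. The last equality holds term by term, as $m_i\psi(x_i)=p_i\ln p_i+q_i\ln q_i-2m_i\ln m_i$. Finally, $\bmid\in\mathcal C$, so $H(\bmid)\le H(\bp)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\hw_{t+1}\in\mathcal C_t$ and $\sigma_t-\hat\sigma_t=\ip{\bv_t}{\hw_{t+1}-\hw_t}$. By Lemma~\ref{lem:midpoint} and $H\ge0$,
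\[
\sum_{t=1}^T(\sigma_t-\hat\sigma_t)^2
\le\sum_{t=1}^T\big(H(\hw_t)-H(\hw_{t+1})\big)
\le H(\hw_1)=\ln k.\qedhere
\]
\end{proof}

\begin{remark}[Approximate maximizers]
The analysis in~\cite{SPR} assumes exact optimization. Suppose only that $\hw_t\in\mathcal C_t$ has entropy within $\varepsilon_t$ of the maximum. The last step of the lemma becomes $H(\bmid)\le H(\bp)+\varepsilon_t$, and the same proof gives $\regret_T\le\ln k+2\sum_{t\le T}\varepsilon_t$.
\end{remark}

\begin{remark}[A better constant]
Suppose that $H(\bp)-H(\bq)\ge c\ip{\bv}{\bq-\bp}^2$ for all $\bq\in\mathcal C$. Applied to $\bmid$, this gives $H(\bmid)\le H(\bp)-\frac c4\ip{\bv}{\bq-\bp}^2$. Substituting in~\eqref{eq:chain} replaces $c$ by $1+c/2$. Iterating from $c=1$ gives $c=2$ in the limit, so in fact $\regret_T\le\frac12\ln k$.
\end{remark}

\subsection{Lower Bound under Absolute Loss: Squared Weights}
\label{sec:abs-lower}

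\begin{theorem}\label{thm:abs-lower}
For every (possibly randomized) algorithm, there are a static database and $T$ subset queries on which its expected regret under absolute loss is at least $\frac14\sqrt{\min\{k,2T\}}$.
\end{theorem}

\noindent\textbf{Construction.}
Let $d$ be the largest power of $2$ with $2d\le\min\{k,2T\}$. Take pairwise orthogonal vectors $\bh_1,\dots,\bh_d\in\{-1,1\}^d$. (Start from the vector $(1)$, and repeatedly replace each $\bh$ by $(\bh,\bh)$ and $(\bh,-\bh)$. This is Sylvester's Hadamard matrix.) Draw independent uniform signs $Y_1,\dots,Y_d$, and put
\[
\bx=\frac1{\sqrt d}\sum_{t=1}^dY_t\bh_t,
\qquad\text{so that}\qquad
\|\bx\|_2^2=d\quad\text{and}\quad\ip{\bx}{\bh_t}=\sqrt d\,Y_t.
\]
Label $2d$ elements of the domain by the pairs $(i,b)\in\{1,\dots,d\}\times\{-1,1\}$, and set
\[
w^*_{i,b}=\frac{(x_i+b)^2}{4d}.
\]
All other elements get weight zero. For $t\le d$, query $t$ selects the subset $\{(i,h_{t,i}):1\le i\le d\}$. Later queries are arbitrary.

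\begin{proof}[Proof of Theorem~\ref{thm:abs-lower}]
The weights are nonnegative and sum to $(2\|\bx\|_2^2+2d)/(4d)=1$, so $\w^*\in\Delta_k$. For $t\le d$,
\[
\sigma_t=\frac{\|\bx+\bh_t\|_2^2}{4d}=\frac12+\frac{Y_t}{2\sqrt d}.
\]
The queries do not depend on the signs, so $\hat\sigma_t$ is determined by $Y_1,\dots,Y_{t-1}$ and the algorithm's own randomness. Given these, $\sigma_t$ is uniform on two points at distance $1/\sqrt d$. The expected loss in round $t$ is therefore at least $1/(2\sqrt d)$. The expected total is at least $\sqrt d/2$, and some fixed choice of signs does as well as the average. The theorem follows since $4d>\min\{k,2T\}$.
\end{proof}

\subsection{Upper Bound under Absolute Loss}
\label{sec:abs-upper}

We now show that Theorem~\ref{thm:abs-lower} has the optimal order in $k$. No other proof depends on this subsection.

\begin{theorem}\label{thm:abs-upper}
There is a deterministic algorithm with regret $O(\sqrt k)$ under absolute loss, for every static database and every sequence of linear queries.
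\end{theorem}

We first bound the number of errors above a given size, by combining weighted majority~\cite{LW} with Maurey's sampling argument~\cite{Pisier}.

\begin{lemma}\label{lem:scale}
For every integer $1\le n\le k$, there is a deterministic algorithm whose error on a static database exceeds $1/\sqrt n$ in at most $9n\ln(2ek/n)$ rounds.
\end{lemma}

\begin{proof}
Let $G=\{\bu\in\Delta_k:n\bu\in\mathbb Z^k\}$, so that $|G|=\binom{k+n-1}{n}\le(2ek/n)^n$. Give each $\bu\in G$ initial weight $1$, and predict a weighted median of the values $\ip{\bv_t}{\bu}$. Call a round a \emph{mistake} if the error exceeds $1/\sqrt n$. After a mistake, and only then, halve the weight of each $\bu$ with $|\ip{\bv_t}{\bu}-\sigma_t|>1/\sqrt n$. These vectors carry at least half of the total weight, so the total falls to at most $3/4$ of its value.

Fix a run with $M$ mistakes. Let $\bu\in G$ be the empirical histogram of $n$ independent samples from $\w^*$. Each $\ip{\bv_t}{\bu}$ has mean $\sigma_t$ and variance at most $1/(4n)$. By Chebyshev's inequality, a given mistake halves the weight of $\bu$ with probability at most $1/4$. Hence some vector of $G$ has its weight halved at most $M/4$ times, and
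\[
2^{-M/4}\le(3/4)^M|G|.
\]
Since $\ln\frac43-\frac14\ln2>\frac19$, we get $M\le9\ln|G|$.
\end{proof}

Next we combine the scales, in the spirit of the hierarchical aggregation of~\cite{DG}.

\begin{proof}[Proof of Theorem~\ref{thm:abs-upper}]
Let $J=\lfloor\log_4k\rfloor$. In each round, form the following intervals. Let $I_0=[0,1]$. For $1\le j\le J$, let $I_j$ be the closed interval of radius $2^{-j}$ around the prediction of Lemma~\ref{lem:scale} with $n=4^j$. Let $I_{J+1}$ be the single point predicted by \maxent. This last interval misses $\sigma_t$ in fewer than $k$ rounds: a miss means that $\hw_t\in\mathcal C_t$ lies off a hyperplane containing $\mathcal C_{t+1}$, so $\dim\mathcal C_{t+1}<\dim\mathcal C_t$.

Predict the midpoint of $I_0\cap\dots\cap I_r$, for the largest $r$ that makes this set nonempty. If every interval contains $\sigma_t$, the loss is zero. Otherwise, let $I_j$ be the first that does not. Then $r\ge j-1$, so $I_{j-1}$ contains both $\sigma_t$ and the prediction, and the loss is at most $4\cdot2^{-j}$. Summing over the misses of each interval gives
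\[
\regret_T\le36\sum_{j=1}^J2^j\ln\frac{2ek}{4^j}+\frac{4k}{2^{J+1}}
\le36\sqrt k\sum_{s\ge0}2^{-s}\ln(8e\cdot4^s)+4\sqrt k=O(\sqrt k),
\]
where we put $s=J-j$ and used $2^J\le\sqrt k<2^{J+1}$.
\end{proof}

\section{Dynamic Databases}

When the database can change, the comparator also incurs loss. A lower bound must therefore estimate two totals, and here one recurrence handles both.

\subsection{Lower Bound under Squared Loss: P\'olya's Urn}

\begin{theorem}\label{thm:dynamic}
For every (possibly randomized) algorithm, there are a dynamic database and $T$ point queries on which its expected regret under squared loss is at least $\sum_{t=1}^T\frac1{6(t+1)}=\Omega(\log T)$.
\end{theorem}

\begin{proof}
An urn starts with two balls, labeled $0$ and $1$. In round $t$, draw a uniformly random ball, call its label $\sigma_t$, and return it together with a copy. Use the query $(1,0,\dots,0)$ and the database $\w_t=(\sigma_t,1-\sigma_t,0,\dots,0)$.

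Let $A_n$ and $B_n$ count the ones and the zeros when the urn holds $n$ balls. The next draw increases $A_nB_n$ by $B_n$ with probability $A_n/n$, and by $A_n$ with probability $B_n/n$. Since $A_2B_2=1$,
\[
\E[A_{n+1}B_{n+1}]=\frac{n+2}{n}\,\E[A_nB_n]
\qquad\text{gives}\qquad
\E[A_nB_n]=\frac{n(n+1)}6.
\]

\emph{The learner.} Before round $t$, the urn holds $n=t+1$ balls. Given the past and the algorithm's randomness, $\hat\sigma_t$ is fixed and $\sigma_t$ has variance $A_nB_n/n^2$. So the expected loss in this round is at least $\E[A_nB_n]/n^2=\frac16+\frac1{6(t+1)}$.

\emph{The comparator.} At the end, the urn holds $n=T+2$ balls. Take the database $(c,1-c,0,\dots,0)$ with $c=A_n/n$. The squared distances from $c$ to all $n$ labels sum to $A_nB_n/n$, which has mean $\frac T6+\frac12$. The two initial balls contribute $c^2+(1-c)^2\ge\frac12$ to this sum, and the rest is the comparator's loss. That loss thus has mean at most $T/6$.

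Subtracting proves the bound on average over the draws, and hence for some fixed sequence of draws.
\end{proof}

\section{Related Work}\label{sec:related}

\paragraph{Online Learning of Linear Functions.}
The model, \maxent, and the original forms of Theorems~\ref{thm:main}, \ref{thm:abs-lower}, and~\ref{thm:dynamic} come from Shen, Panigrahi, and Roy~\cite{SPR}. We know of no later proof of their theorems. The static setting is noise-free online linear regression over the simplex. For that problem, Littlestone, Long, and Warmuth~\cite{LLW} and Kivinen and Warmuth~\cite{KW} obtained logarithmic squared loss with multiplicative updates and a relative entropy potential. Long and Wu~\cite{LongWu} proved mistake bounds for a maximum entropy rule in classification.

\paragraph{Midpoints and Entropy.}
Testing an optimizer against a midpoint is familiar from the projection theorem in Hilbert space, and Csisz\'ar~\cite{Csiszar} used it to prove the existence of KL projections. The right side of~\eqref{eq:chain} is twice the Jensen--Shannon divergence. The inequalities in~\eqref{eq:chain} are known comparisons of this divergence with triangular discrimination and total variation; see Tops{\o}e~\cite{Topsoe}. Our observation is that this calculation alone is enough to analyze \maxent.

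\paragraph{Hadamard Constructions.}
It is known that Hadamard rows are shattered with margin $1/\sqrt d$ by the unit $\ell_1$ ball; see Sabato et al.~\cite{Sabato} and the related construction of Alon et al.~\cite{Alon}. One can derive an $\Omega(\sqrt k)$ bound along those lines by bounding an $\ell_1$ norm, splitting the vector into positive and negative parts, and distributing the leftover mass. The squared weights, which resemble the outcome probabilities of the Hadamard test in quantum computing, replace these steps with one formula. Bernstein~\cite{Bernstein} gave optimal or nearly optimal absolute loss bounds for learning linear functions online. We could consult only the abstract of that note, so we claim no priority for the rates in Theorems~\ref{thm:abs-lower} and~\ref{thm:abs-upper}.

\paragraph{Medians and Multiple Scales.}
Predicting by a median over small databases is the idea of the median mechanism of Roth and Roughgarden~\cite{RR}. In Lemma~\ref{lem:scale}, the weights of~\cite{LW} let the sampled database be wrong on a quarter of the mistakes, which avoids a union bound over queries. Daskalakis and Golowich~\cite{DG} showed how to combine learners at different scales for general function classes.

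\paragraph{Logarithmic Lower Bounds.}
Vovk~\cite{Vovk} used Beta priors to prove logarithmic lower bounds for squared loss. Takimoto and Warmuth~\cite{TW} and Abernethy et al.~\cite{AABR} treated the quadratic game through recurrences, the latter with a history-dependent random adversary. It is classical that P\'olya's urn has the law of a coin with uniformly random bias. Thus Theorem~\ref{thm:dynamic} has the same instance and the same bound as in~\cite{SPR}, and only the calculation differs.

\section{Conclusions and Future Work}

We derived the three highlighted theorems of~\cite{SPR} from a midpoint comparison, the expansion of a square, and a recurrence for an urn. We also showed that the optimal regret for static databases under absolute loss is $\Theta(\sqrt k)$ for subset and linear queries. We leave two questions open: (i) whether a polynomial-time algorithm attains this rate; and (ii) whether \maxent\ itself does, which would make it optimal up to constants under both losses.

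\begin{thebibliography}{99}\small

\bibitem{AABR}
J.~Abernethy, A.~Agarwal, P.~L. Bartlett, and A.~Rakhlin.
A stochastic view of optimal regret through minimax duality.
In \emph{COLT}, 2009. arXiv:0903.5328.

\bibitem{Alon}
N.~Alon, A.~Gonen, E.~Hazan, and S.~Moran.
Boosting simple learners.
In \emph{STOC}, 2021. arXiv:2001.11704.

\bibitem{Bernstein}
E.~J. Bernstein.
Absolute error bounds for learning linear functions online.
In \emph{COLT}, pages 160--163, 1992.

\bibitem{Csiszar}
I.~Csisz\'ar.
$I$-divergence geometry of probability distributions and minimization problems.
\emph{Annals of Probability}, 3(1):146--158, 1975.

\bibitem{DG}
C.~Daskalakis and N.~Golowich.
Fast rates for nonparametric online learning: From realizability to learning in games.
In \emph{STOC}, 2022. arXiv:2111.08911.

\bibitem{KW}
J.~Kivinen and M.~K. Warmuth.
Exponentiated gradient versus gradient descent for linear predictors.
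\emph{Information and Computation}, 132(1):1--63, 1997.

\bibitem{LLW}
N.~Littlestone, P.~M. Long, and M.~K. Warmuth.
On-line learning of linear functions.
\emph{Computational Complexity}, 5(1):1--23, 1995.

\bibitem{LW}
N.~Littlestone and M.~K. Warmuth.
The weighted majority algorithm.
\emph{Information and Computation}, 108(2):212--261, 1994.

\bibitem{LongWu}
P.~M. Long and X.~Wu.
Mistake bounds for maximum entropy discrimination.
In \emph{NIPS}, 2004.

\bibitem{Pisier}
G.~Pisier.
Remarques sur un r\'esultat non publi\'e de B.~Maurey.
\emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

\bibitem{RR}
A.~Roth and T.~Roughgarden.
Interactive privacy via the median mechanism.
In \emph{STOC}, 2010. arXiv:0911.1813.

\bibitem{Sabato}
S.~Sabato, S.~Shalev-Shwartz, N.~Srebro, D.~Hsu, and T.~Zhang.
Learning sparse low-threshold linear classifiers.
\emph{Journal of Machine Learning Research}, 16, 2015. arXiv:1212.3276.

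\bibitem{SPR}
F.~Shen, D.~Panigrahi, and S.~Roy.
Selectivity estimation for linear queries via online learning.
arXiv:2607.02895, 2026.

\bibitem{TW}
E.~Takimoto and M.~K. Warmuth.
The minimax strategy for Gaussian density estimation.
In \emph{COLT}, 2000.

\bibitem{Topsoe}
F.~Tops{\o}e.
Some inequalities for information divergence and related measures of discrimination.
\emph{IEEE Transactions on Information Theory}, 46(4):1602--1609, 2000.

\bibitem{Vovk}
V.~Vovk.
Competitive on-line statistics.
\emph{International Statistical Review}, 69(2):213--248, 2001.

\end{thebibliography}

\end{document}
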